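# Approximation by Simple Poles: A Sharp Waterbed Law and the Cost of Time Scale Separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The simple pole approximation of Fisher, Hug, and Dörfler makes optimal control design finite dimensional by fixing $n$ simple poles in the unit disk and optimizing over their residues. This paper determines the best convergence rates available to any pole selection when the residues are not exponentially large. Suppose that each mode $1/(z-q)$ is approximated with error $e^{-n\gamma(q)}$ and subexponential residues. We show that the Choquet integral of $\gamma$ with respect to Green capacity is at most one. Conversely, every lower semicontinuous, conjugation symmetric profile $\gamma$ obeying this bound is achieved by one space-filling sequence of poles, with bounded residues and arbitrarily small loss in the exponent. In particular, the largest fraction of the finite impulse response (FIR) exponent that can be retained for all modes with time constants in $(T_1,T_2)$ is $1/(1+\log(T_2/T_1))$. We also prove a nonasymptotic version. Matching the $\mathcal H_2$ accuracy of an FIR of length $N$ on all modes with time constant at least one, using residues of Euclidean norm at most $M$, takes $N\log(N/\log M)+O(N)$ poles when $\max\{N,e^{13}\}\le M\le e^N$.

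## I. Introduction

Convex parameterizations of stabilizing controllers lead to optimization problems over Hardy space, which must be restricted to a finite dimensional subspace before they can be solved. The usual choice is the finite impulse response (FIR) approximation, whose poles all lie at the origin. With $n$ poles, its relative error on a mode with time constant $T$ is $e^{-n/T}$, so slow dynamics are expensive.

Fisher, Hug, and Dörfler [1] proposed the simple pole approximation (SPA) as an alternative for systems with widely separated time scales. It uses transfer functions $\sum_{p\in\mathcal P}G_p/(z-p)$, where the set $\mathcal P$ is fixed before the target is known. They proved density for space-filling pole selections, and an error bound of order $n^{-1/2}$ for poles on an Archimedes spiral. The method has been combined with system level synthesis [2] and extended to continuous time [3]. These works leave open what the best pole selection can accomplish.

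If the residues $G_p$ are unrestricted, the answer is classical. The error is given by a Blaschke product [4], [5]. The best worst-case exponent over a set of target poles is determined by its Green capacity, through the theory of $n$-widths [6], [7], and FIR is optimal when that set is a disk centered at the origin [8]. However, this theory cannot distinguish SPA from FIR, since a tight cluster of simple poles imitates a repeated pole.

The imitation relies on cancellation between exponentially large residues. This matters because the residues are the decision variables of the design, and a relative error $\epsilon$ in a residue of size $M$ changes the transfer function by at least $\epsilon M$. Coefficient growth is a recognized obstacle in the method of fundamental solutions [9], in frame approximation [10], and in recent work on rational approximation with shared poles [11]. A related conflict between speed and stability is proved in [12] for equispaced sampling. We are not aware of earlier results that identify which rates can be obtained simultaneously at different target poles when the residues are controlled and the pole selection is arbitrary.

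This paper makes three contributions. First, it gives a lower bound on the size of any pole selection that meets several accuracy requirements under a residue bound. Up to an explicit correction, the costs of successive accuracy levels add.

Second, it characterizes the achievable rates. With subexponential residues, the convergence exponent, viewed as a function of the target pole, has integral at most one with respect to Green capacity. As with Bode's sensitivity integral, there is a fixed budget to distribute, so we call this a waterbed law. For lower semicontinuous profiles that are symmetric under conjugation it is the only constraint, even if the residues must stay bounded and the targets have repeated poles.

Third, it determines how many simple poles replace an FIR of length $N$ on all modes with time constant at least one. With unrestricted residues, $N+1$ poles suffice. With residues of polynomial size, $(1+o(1))N\log N$ poles are necessary and sufficient.

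The lower bounds use a random subset of the poles drawn from a determinantal point process. The identities relating such processes to ridge regression are known [13], [14]. The new step is to bound the Green potential of this subset from both sides as the regularization varies.

Section II fixes notation and recalls facts about capacity. Section III states the results, Section IV proves them, and Section V concludes.

## II. Preliminaries and Notation

Let $\mathbb D$ be the open unit disk, and let $\frac1z\mathcal{RH}_\infty$ be the real, rational, stable, strictly proper transfer matrices. The $\mathcal H_2$ and $\mathcal H_\infty$ norms are taken on the unit circle with normalized arc length, and are also applied to functions with complex coefficients. A set, measure, or function on $\mathbb D$ is *symmetric* if it is invariant under complex conjugation. We write $K_\delta$ for the closed $\delta$ neighborhood of $K$, $|\mathcal P|$ for the cardinality of a set, and $|\mu|$ for the mass of a positive measure.

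For $q\in\mathbb D$, define the *mode* $k_q(z)=1/(z-q)$, so that $\|k_q\|_{\mathcal H_2}^2=1/(1-|q|^2)$. Its *time constant* is $T=1/\log(1/|q|)$. For a finite set $\mathcal P\subset\mathbb D$ and residues $c\in\mathbb C^{\mathcal P}$, let
$$
R_c=\sum_{p\in\mathcal P}c_pk_p,\qquad \|c\|_1=\sum_p|c_p|,\qquad \|c\|_2^2=\sum_p|c_p|^2 .
$$
For a finite set $A\subset\mathbb D$ and a positive measure $\mu$, define the Blaschke product, Green function, and Green potential
$$
B_A(z)=\prod_{p\in A}\frac{z-p}{1-\bar pz},\qquad g(z,p)=\log\left|\frac{1-\bar pz}{z-p}\right|,\qquad U^\mu(z)=\int g(z,p)\,d\mu(p).
$$
On $\mathbb D\times\mathbb D$ we have $g(z,p)=g(p,z)>0$. The *Green capacity* of a compact set $K\subset\mathbb D$ is
$$
\operatorname{cap}(K)=\sup\{|\nu| : \operatorname{supp}\nu\subset K,\ U^\nu\le1\text{ on }\mathbb D\}.
$$
The capacity of an arbitrary subset of $\mathbb D$ is the supremum over its compact subsets. We use the following standard facts for compact $K$ [15], [16].

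**(F1)** The supremum is attained by a unique equilibrium measure $\nu_K$. In the interior of $K$ it has no mass and its potential equals one. The circle and the closed disk of radius $e^{-1/T}$ about the origin both have capacity $T$, and their equilibrium measure is uniform on the circle.

**(F2)** $\operatorname{cap}(K_\delta)\to\operatorname{cap}(K)$ as $\delta\to0$.

**(F3)** $\operatorname{cap}(K)$ is the infimum of $\frac1{2\pi}\int_{\mathbb D}|\nabla u|^2$ over $u\in C_c^\infty(\mathbb D)$ with $u\ge1$ on $K$.

By Fubini's theorem, every positive measure $\sigma$ on $\mathbb D$ satisfies
$$
|\sigma|\ \ge\ \int U^{\nu_K}d\sigma\ =\ \int U^\sigma d\nu_K. \tag{1}
$$
Finally, the Choquet integral [17] of $\gamma:\mathbb D\to[0,\infty]$ is
$$
\mathcal I(\gamma)=\int_0^\infty\operatorname{cap}\{q:\gamma(q)>t\}\,dt .
$$

## III. Main Results

### A. A Lower Bound for Every Pole Selection

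We begin with a bound for a single set of poles, which assumes nothing about their location or separation. Let
$$
W(q)=\sum_{p\in\mathcal P}\frac1{|q-p|}.
$$

**Theorem 1 (Capacity Lower Bound).** *Let $\mathcal P\subset\mathbb D$ be finite, let $M\ge1$, let $0=L_0<L_1<\dots<L_m$, and let $K_1,\dots,K_m\subset\mathbb D$ be compact. Suppose that for every $j$ and every $q\in K_j$ there exists $c\in\mathbb C^{\mathcal P}$ with*
$$
\|c\|_2\le M,\qquad \|k_q-R_c\|_{\mathcal H_2}\le e^{-L_j}\|k_q\|_{\mathcal H_2}.
$$
*Then*
$$
|\mathcal P|\ \ge\ \sum_{j=1}^m\int\Big[L_j-L_{j-1}-\log\big(\sqrt2\,M\,(1+W)\big)\Big]\,d\nu_{K_j}. \tag{2}
$$

The main term of (2) is $\sum_j(L_j-L_{j-1})\operatorname{cap}(K_j)$. Thus each additional digit of accuracy costs a number of poles proportional to the capacity of the set on which it is required. A residue bound $M$ saves about $\log M$ at each level. On circles of radius at least $1/e$, the term containing $W$ has average $O(\log(1+|\mathcal P|))$, as shown in Section IV-D.

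### B. The Waterbed Law and Its Converse

Let $\{\mathcal P_n\}$ be any sequence of subsets of $\mathbb D$ with $|\mathcal P_n|\le n$. Its *rate* $\gamma^*(q)$ is the supremum of all $a\ge0$ for which there exist $c^n\in\mathbb C^{\mathcal P_n}$ with
$$
\|c^n\|_2\le e^{o(n)},\qquad \|k_q-R_{c^n}\|_{\mathcal H_2}\le e^{-an+o(n)}. \tag{3}
$$
No uniformity in $q$ is required.

**Theorem 2 (Waterbed Law).** *Every sequence with $|\mathcal P_n|\le n$ satisfies $\mathcal I(\gamma^*)\le1$.*

The restriction on the residues is essential. The FIR exponent $\log(1/|q|)=1/T$ is attained with unrestricted residues by simple poles that collapse to the origin. Its superlevel sets have capacity $1/t$, so its Choquet integral is infinite.

For the converse we ask for much more than (3). A sequence of symmetric sets with $|\mathcal P_n|\le n$ *achieves* a profile $\gamma$ if the following holds. For every nonzero $S\in\frac1z\mathcal{RH}_\infty$ with pole set $\mathcal Q$, and every $0<a<\min_{q\in\mathcal Q}\gamma(q)$, there exist a constant $C=C(S,a)$ and approximations $S_n=\sum_{p\in\mathcal P_n}G_p^nk_p\in\frac1z\mathcal{RH}_\infty$ such that
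$$
\sum_{p\in\mathcal P_n}\|G^n_p\|_2\le C,\qquad \|S-S_n\|_{\mathcal H_\infty}\le Ce^{-an}\qquad\text{for all }n. \tag{4}
$$
The poles of $S$ may be repeated, and the same rate follows in $\mathcal H_2$. As in [1], the sequence is *space-filling* if $\mathcal P_n\to\overline{\mathbb D}$ in Hausdorff distance.

**Theorem 3 (Achievable Rate Profiles).** *Let $\gamma:\mathbb D\to[0,\infty]$ be symmetric and lower semicontinuous. Then some sequence achieves $\gamma$ if and only if $\mathcal I(\gamma)\le1$. In that case the sequence can be chosen to be space-filling.*

Theorem 3 also quantifies the value of prior knowledge. A designer can assign a high rate to a region where the optimal poles are expected and lower rates elsewhere, and the single number $\mathcal I(\gamma)$ decides whether the assignment is feasible. For time scales, the criterion becomes elementary.

**Corollary 1 (Time Scale Separation).**

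*(a) If $\gamma^*$ is the rate of any sequence and $0\le\gamma\le\gamma^*$ is Borel, then*
$$
\frac1{2\pi}\int_0^{2\pi}\!\!\int_0^\infty\gamma\big(e^{-1/T+i\phi}\big)\,dT\,d\phi\le1 .
$$

*(b) A profile $\gamma=f(T)$, with $f\ge0$ nonincreasing and right continuous on $[0,\infty)$, is achievable if and only if $\int_0^\infty f(T)\,dT\le1$.*

*(c) Let $0<T_1<T_2<\infty$ and $\kappa>0$. The profile equal to $\kappa/T$ for $T_1<T<T_2$, and zero elsewhere, is achievable if and only if*
$$
\kappa\le\frac1{1+\log(T_2/T_1)} .
$$
*Larger $\kappa$ is impossible even in the weaker sense of (3).*

By (c), no sequence with subexponential residues retains a fixed fraction of the FIR exponent on all slow modes. By (a), even a rate proportional to $1/(T\log T)$ for all large $T$ is impossible. By (b), one space-filling sequence achieves the rate $1/\big((T+e)\log^2(T+e)\big)$ on the entire disk.

### C. The Number of Simple Poles Needed to Match FIR

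The best FIR approximation of $k_q$ of length $N$ has $\mathcal H_2$ error $|q|^N\|k_q\|_{\mathcal H_2}$. Let $n(N,M)$ be the smallest size of a set $\mathcal P\subset\mathbb D$ such that, for every $q$ with $1/e\le|q|<1$, there exists $c\in\mathbb C^{\mathcal P}$ with
$$
\|c\|_2\le M,\qquad\|k_q-R_c\|_{\mathcal H_2}\le|q|^N\|k_q\|_{\mathcal H_2}.
$$
These are the modes whose time constant is at least one sampling period.

**Theorem 4 (Cost of Matching FIR).** *For every positive integer $N$ and every $M$ with $e^{13}\le M\le e^N$,*
$$
N\log\frac N{\log(NM)}-5N\ \le\ n(N,M)\ \le\ N\log\frac N{\log M}+24N .
$$
*The upper bound is met by an explicit symmetric selection on concentric circles. Without a residue bound, $N+1$ poles suffice.*

When also $M\ge N$, the two bounds differ by $O(N)$. When $M$ lies between $e^{13}$ and a fixed power of $N$, both are $(1+o(1))N\log N$. Matching FIR with $O(N)$ simple poles therefore forces the residues to be exponentially large in $N$.

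These lower bounds also apply to the control design of [2]. For the plant $x(k+1)=u(k)+w(k)$ with output $y=u$ and desired response $S$, its affine constraint is solved by $\Phi_x=(1+\Phi_u)/z$. The design then reduces to approximating $S$ by an SPA $\Phi_u$.

## IV. Proofs

### A. Proof of Theorem 1

The proof constructs an increasing family of measures $\mu_s$ on $\mathcal P$, which record the poles that are useful at accuracy $e^{-s}$. The potential of $\mu_s$ is nearly $s$ wherever that accuracy is attainable with moderate residues, and it cannot be much larger than $s$ away from the poles. Each increment of the family therefore has large potential on the corresponding set $K_j$, and (1) turns this into a bound on its mass.

We first recall the classical interpolation formula [4].

**Lemma 1.** *Let $A\subset\mathbb D$ be finite and $q\in\mathbb D$. For $p\in A$, let*
$$
c_p=\frac{B_A(q)}{(q-p)B_A'(p)},
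$$
*extended by continuity at $q=p$. Then $k_q-R_c=B_A(q)k_q/B_A$. In particular, the relative error in both $\mathcal H_2$ and $\mathcal H_\infty$ equals $|B_A(q)|$.*

*Proof of Lemma 1.* For $q\notin A$, both sides are rational, vanish at infinity, and have the same simple poles and residues. The case $q\in A$ follows by continuity. Finally, $|B_A|=1$ on the unit circle. ∎

Let $\Gamma_A$ be the Gram matrix of $\{k_p\}_{p\in A}$ in $\mathcal H_2$, with $\det\Gamma_\emptyset=1$. Its entries are $1/(1-p\overline{p'})$, so Cauchy's determinant formula gives
$$
\det\Gamma_{A\cup\{q\}}=\frac{|B_A(q)|^2}{1-|q|^2}\det\Gamma_A\qquad(q\notin A). \tag{5}
$$
For $s\ge0$, draw a random subset $A\subset\mathcal P$ with probability $e^{2s|A|}\det\Gamma_A/Z$. Expansion in principal minors shows that the normalizing constant is $Z=\det(I+e^{2s}\Gamma_{\mathcal P})$. Define
$$
\mu_s=\sum_{p\in\mathcal P}\Pr(p\in A)\,\delta_p,\qquad\text{so that}\qquad U^{\mu_s}(q)=\mathbb E\log\frac1{|B_A(q)|}.
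$$
The expectations computed in the next proof are instances of known identities [13], [14]. We derive them for completeness.

**Lemma 2.** *The measures $\mu_s$ have the following properties.*

*(i) They are nondecreasing in $s$, and $|\mu_s|\le|\mathcal P|$.*

*(ii) For every $q\in\mathbb D$ and $c\in\mathbb C^{\mathcal P}$,*
$$
U^{\mu_s}(q)\ge-\tfrac12\log\Big[(1-|q|^2)\big(\|k_q-R_c\|_{\mathcal H_2}^2+e^{-2s}\|c\|_2^2\big)\Big].
$$

*(iii) For every $q\in\mathbb D\setminus\mathcal P$, $\;U^{\mu_s}(q)\le s+\log(1+W(q))$.*

*Proof of Lemma 2.* (i) By Cramer's rule,
$$
\Pr(p\notin A)=\frac{\det(I+e^{2s}\Gamma_{\mathcal P\setminus\{p\}})}{Z}=\big[(I+e^{2s}\Gamma_{\mathcal P})^{-1}\big]_{pp}.
$$
This is nonincreasing in $s$ because $\Gamma_{\mathcal P}$ is positive definite. The mass bound is immediate.

(ii) If $q\in\mathcal P$ the left side is infinite, so assume $q\notin\mathcal P$. In $\mathcal H_2\oplus\mathbb C^{\mathcal P}$, consider $v=(k_q,0)$ and $v_p=(k_p,e^{-s}\mathbf e_p)$, where $\mathbf e_p$ are the standard basis vectors. The Gram determinant of $\{v_p\}$ is $e^{-2s|\mathcal P|}Z$. That of $\{v_p\}\cup\{v\}$ is
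$$
\sum_{A\subset\mathcal P}e^{-2s(|\mathcal P|-|A|)}\det\Gamma_{A\cup\{q\}}.
$$
The second divided by the first is the squared distance from $v$ to the span of the $v_p$. By (5),
$$
\min_c\Big(\|k_q-R_c\|_{\mathcal H_2}^2+e^{-2s}\|c\|_2^2\Big)=\frac{\mathbb E|B_A(q)|^2}{1-|q|^2}.
$$
Jensen's inequality gives $U^{\mu_s}(q)\ge-\frac12\log\mathbb E|B_A(q)|^2$, which proves (ii).

(iii) The partial fraction decomposition of $1/B_A$ is
$$
\frac1{B_A(q)}=\prod_{p\in A}(-\bar p)+\sum_{p\in A}\frac{1-|p|^2}{B_{A\setminus\{p\}}(p)}\,\frac1{q-p}.
$$
Let $X_p=(1-|p|^2)/|B_{A\setminus\{p\}}(p)|$ if $p\in A$, and $X_p=0$ otherwise. Writing $A=A'\cup\{p\}$ and applying (5),
$$
\mathbb EX_p^2=\frac{1-|p|^2}Z\sum_{A'\subset\mathcal P\setminus\{p\}}e^{2s(|A'|+1)}\det\Gamma_{A'}\le e^{2s}.
$$
Hence $\mathbb EX_p\le e^s$, and
$$
\mathbb E\,|B_A(q)|^{-1}\le1+e^sW(q)\le e^s(1+W(q)).
$$
Jensen's inequality gives $U^{\mu_s}(q)\le\log\mathbb E|B_A(q)|^{-1}$, which proves (iii). ∎

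*Proof of Theorem 1.* Let $s_j=L_j+\log M$. Set $\sigma_1=\mu_{s_1}$ and $\sigma_j=\mu_{s_j}-\mu_{s_{j-1}}$ for $j\ge2$. By Lemma 2(i), these are positive measures with $\sum_j|\sigma_j|\le|\mathcal P|$.

Let $q\in K_j\setminus\mathcal P$. The hypothesis and Lemma 2(ii) give
$$
U^{\mu_{s_j}}(q)\ge-\tfrac12\log\big(2e^{-2L_j}\big)=L_j-\log\sqrt2 .
$$
For $j\ge2$, subtracting the bound of Lemma 2(iii) at $s_{j-1}$ yields
$$
U^{\sigma_j}(q)\ge L_j-L_{j-1}-\log\big(\sqrt2\,M(1+W(q))\big).
$$
This also holds for $j=1$, since $M(1+W)\ge1$. The measure $\nu_{K_j}$ has bounded potential, so it gives no mass to $\mathcal P$. Applying (1) to each $\sigma_j$ and summing gives (2). ∎

### B. Proof of Theorem 2

The argument follows that of Theorem 1. The additional step is to discard targets that lie exponentially close to a pole, which the next lemma permits.

**Lemma 3.** *Let $K\subset\mathbb D$ be compact, let $\eta>0$, and let $E_n$ be a union of at most $n$ closed disks of radius $e^{-\eta n}$. Then $\nu_K(E_n)\to0$.*

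*Proof of Lemma 3.* Split $E_n\cap K$ into at most $n$ disjoint Borel sets $E_{n,i}$ of diameter at most $2e^{-\eta n}$. Since $|1-\bar wz|$ is bounded below on $K\times K$, for large $n$ we have $g\ge\eta n/2$ on each $E_{n,i}\times E_{n,i}$. By the Cauchy–Schwarz inequality,
$$
\nu_K(E_n)^2\le n\sum_i\nu_K(E_{n,i})^2\le\frac2\eta\iint_{|z-w|\le2e^{-\eta n}}g(z,w)\,d\nu_K(z)\,d\nu_K(w).
$$
The function $g$ is integrable because $U^{\nu_K}\le1$. In particular the diagonal has measure zero, so the right side tends to zero by dominated convergence. ∎

*Proof of Theorem 2.* Let $V_t=\{\gamma^*>t\}$. Fix $h>0$, $\eta\in(0,h/2)$, an integer $m$, and compact sets $K_j\subset V_{jh}$ for $j=1,\dots,m$. For each $n$, form the measures $\mu_s$ from $\mathcal P_n$ and let
$$
\sigma_{j,n}=\mu_{njh}-\mu_{n(j-1)h}.
$$
These are positive measures with $\sum_j|\sigma_{j,n}|\le n$. Define the Borel sets
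$$
Y_{j,n}=\{q\in K_j:U^{\mu_{njh}}(q)\ge n(jh-\eta)\},\qquad E_n=(\mathcal P_n)_{e^{-\eta n}} .
$$

Each $q\in K_j$ satisfies (3) with $a=jh$. By Lemma 2(ii), it belongs to $Y_{j,n}$ for all large $n$. Dominated convergence and Lemma 3 therefore give
$$
\nu_{K_j}(Y_{j,n}\setminus E_n)\to\operatorname{cap}(K_j).
$$
Outside $E_n$ we have $1+W\le(n+1)e^{\eta n}$. So on $Y_{j,n}\setminus E_n$, Lemma 2(iii) gives
$$
U^{\sigma_{j,n}}\ge n(h-2\eta)-\log(n+1).
$$
Since $U^{\sigma_{j,n}}\ge0$ everywhere, (1) implies $\liminf_n|\sigma_{j,n}|/n\ge(h-2\eta)\operatorname{cap}(K_j)$. Summing over $j$,
$$
(h-2\eta)\sum_{j=1}^m\operatorname{cap}(K_j)\le1 .
$$
Let $\eta\to0$, take the supremum over the sets $K_j$, and let $m\to\infty$. As $\operatorname{cap}(V_t)$ is nonincreasing in $t$,
$$
\int_h^\infty\operatorname{cap}(V_t)\,dt\le h\sum_{j\ge1}\operatorname{cap}(V_{jh})\le1 .
$$
Letting $h\to0$ completes the proof. ∎

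### C. Proofs of Theorem 3 and Corollary 1

The construction has two parts. Lemma 4 places one layer of poles for each superlevel set of $\gamma$, which gives the desired rate with subexponential residues. Lemma 5 uses a small ring of poles around the target to leave a remainder so small that the subexponential factor is absorbed.

**Lemma 4.** *Let $K_1\supset\dots\supset K_m$ be symmetric compact subsets of $\mathbb D$, let $h>0$, and suppose $h\sum_j\operatorname{cap}(K_j)<\theta$. There exist symmetric sets $F_n\subset\mathbb D$ with $|F_n|\le\theta n$ and the following property. For each $j$ there are residues $c(w)\in\mathbb C^{F_n}$, continuous in $w\in K_j$, such that uniformly on $K_j$*
$$
\|c(w)\|_1\le e^{o(n)},\qquad\|k_w-R_{c(w)}\|_{\mathcal H_\infty}\le e^{-jhn+o(n)} .
$$

*Proof of Lemma 4.* We may discard empty sets $K_j$. We first smooth the equilibrium measures. By (F2), choose $\delta>0$ with $(K_1)_{2\delta}\subset\mathbb D$ and $h\sum_j\operatorname{cap}((K_j)_\delta)<\theta$. Let $\nu_j$ be the equilibrium measure of $(K_j)_\delta$, convolved with the uniform probability measure on the disk of radius $\delta/2$ about the origin. Then $\nu_j$ is symmetric, compactly supported in $\mathbb D$, and has bounded density. Its potential $u_j=U^{\nu_j}$ satisfies
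$$
u_j\le1\text{ on }\mathbb D,\qquad u_j=1\text{ on }K_j. \tag{6}
$$
The inequality holds because $g(z,\cdot)$ is superharmonic. For the equality, (F1) shows that the equilibrium measure lies at distance at least $\delta$ from any $z\in K_j$. Hence $g(z,\cdot)$ is harmonic on every disk over which it is averaged.

Next we discretize. Let $\rho>0$ bound the density of $h\sum_j\nu_j$, let $d_n=(\rho n)^{-1/2}$, and consider the grid
$$
d_n\big((\mathbb Z+\tfrac12)+i(\mathbb Z+\tfrac12)\big).
$$
With $b=\lceil n^{1/4}\rceil$, tile the plane by the squares of the lattice $bd_n(\mathbb Z+i\mathbb Z)$. Each square $Q$ contains $b^2$ grid points, and $\sum_jnh\nu_j(Q)\le n\rho b^2d_n^2=b^2$. So we can choose disjoint symmetric sets $F_{j,n}$ of grid points, with $\lfloor nh\nu_j(Q)\rfloor$ points in each $Q$. Their union $F_n$ has at most $\theta n$ points.

Only $O(n^{1/2})$ squares meet $\mathbb D$, and their diameters tend to zero. Hence the counting measure of $F_{j,n}$, divided by $n$, converges weakly to $h\nu_j$. For large $n$, both $F_n$ and $K_1$ lie in a fixed disk $|z|\le r<1$. For the remaining $n$, replace $F_n$ by the empty set.

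We claim that, uniformly for $|z|\le r$,
$$
\sum_{p\in F_{j,n},\ |p-z|\ge d_n/2}g(z,p)=nh\,u_j(z)+o(n). \tag{7}
$$
At most one point is omitted from the sum. If $g$ is replaced on both sides by the uniformly continuous kernel $\min\{g,\lambda\}$, then (7) follows from weak convergence. The discarded part of the kernel is at most $\log^+(2e^{-\lambda}/|z-p|)$. There are $O(nx^2)$ grid points with $d_n/2\le|p-z|\le x$, so this part contributes at most
$$
\int_0^{2e^{-\lambda}}O(nx^2)\,\frac{dx}x=O(ne^{-2\lambda})
$$
to the sum. Its contribution to $nh\,u_j(z)$ obeys the same bound because $\nu_j$ has bounded density. Letting $\lambda\to\infty$ proves (7).

Finally, let $w\in K_j$ and apply Lemma 1 with $A=F_{1,n}\cup\dots\cup F_{j,n}$. Let $\tilde B(z)$ be the product $B_A(z)$ with the factor for which $|p-z|<d_n/2$, if any, removed. By (6), (7), and the nesting of the sets,
$$
|B_A(w)|\le|\tilde B(w)|=e^{-jhn+o(n)},\qquad |B_A'(p)|\ge|\tilde B(p)|\ge e^{-jhn-o(n)}\quad(p\in A).
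$$
The first estimate gives the error bound. Considering separately whether or not $p$ is the removed point,
$$
\left|\frac{B_A(w)}{w-p}\right|\le|\tilde B(w)|\max\left\{\frac2{d_n},\frac1{1-r}\right\}.
$$
Thus each of the $O(n)$ residues has modulus at most $e^{o(n)}$. They are continuous in $w$ by their formula. ∎

The next lemma is the standard aliasing estimate for the trapezoidal rule [18].

**Lemma 5.** *Let $f$ be a strictly proper scalar rational function with all poles in $|z-w_0|<r/2$. Define*
$$
f_\ell=\frac1\ell\sum_{p:\ (p-w_0)^\ell=r^\ell}(p-w_0)f(p)\,k_p .
$$
*There is a constant $C$, independent of $\ell$, such that the residues of $f_\ell$ have $\|\cdot\|_1$ norm at most $C$, and $|f-f_\ell|\le C2^{-\ell}$ on $|z-w_0|=2r$.*

*Proof of Lemma 5.* The first claim holds because $f$ is bounded on $|z-w_0|=r$. For the second, translate and scale so that $w_0=0$ and $r=1$. Then $f(z)=\sum_{i\ge0}\varphi_iz^{-i-1}$ with $\varphi_i=O(2^{-i})$. The corresponding coefficient of $f_\ell$ is the sum of $\varphi_{i'}$ over $i'\ge0$ with $i'\equiv i\pmod\ell$. It differs from $\varphi_i$ by $O(2^{-\ell})$ when $i<\ell$, and by $O(1)$ otherwise. Summing on $|z|=2$ proves the claim. ∎

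*Proof of Theorem 3.* Suppose first that a sequence achieves $\gamma$. The mode $k_q$ is a linear combination of $k_q+k_{\bar q}$ and $i(k_q-k_{\bar q})$, which have real coefficients. Since $\gamma$ is symmetric, (4) implies $\gamma\le\gamma^*$. So $\mathcal I(\gamma)\le1$ by Theorem 2.

Now suppose $\mathcal I(\gamma)\le1$. We begin by constructing the poles. The sets $V_t=\{\gamma>t\}$ are open and symmetric. For each integer $k\ge3$, define the nested compact sets
$$
K_j^k=\{z:\operatorname{dist}(z,\mathbb C\setminus V_{j2^{-k}})\ge1/k\},\qquad j=1,\dots,k2^k .
$$
They satisfy $2^{-k}\sum_j\operatorname{cap}(K_j^k)\le\mathcal I(\gamma)\le1$. Apply Lemma 4 with $h=h_k=(1-2/k)2^{-k}$ and $\theta=1-1/k$ to obtain sets $F_n^k$. Choose a strictly increasing sequence $n_k\ge k^4$ such that the $o(n)$ terms of that lemma are at most $n/k^3$ for all $n\ge n_k$.

Enumerate the pairs $(w_i,r_i)$ with rational coordinates and $r_i>0$ for which the closed disk $|z-w_i|\le2r_i$ lies in $\mathbb D$. For $n_k\le n<n_{k+1}$, put $\ell=\lfloor n/(2k^2)\rfloor$. Let $\mathcal P_n$ consist of $F_n^k$, the rings $\{p:(p-w_i)^\ell=r_i^\ell\}$ for $i\le k$, and the conjugates of these rings. For $n<n_3$, take $\mathcal P_n=\{0\}$. Each $\mathcal P_n$ is symmetric, and for $n\ge n_3$
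$$
|\mathcal P_n|\le(1-1/k)n+2k\ell\le n .
$$
Every nonempty open subset of $\mathbb D$ contains one of the enumerated disks, so it meets $\mathcal P_n$ for all large $n$. By compactness of $\overline{\mathbb D}$, the sequence is space-filling.

Next we construct the approximations. Fix $S$ and $a$, and choose $a'$ with $a<a'<\min_{q\in\mathcal Q}\gamma(q)$. Let $f$ be one entry of the principal part of $S$ at a pole $q$. As $V_{a'}$ is open, there exists $i$ such that $|q-w_i|<r_i/2$ and the closed disk of radius $2r_i$ about $w_i$ lies in $V_{a'}$. Let $\Sigma$ be the boundary of that disk, and let $j=\lfloor2^ka'\rfloor$. For large $n$, and hence large $k$,
$$
i\le k,\qquad 1\le j\le k2^k,\qquad\Sigma\subset K_j^k,\qquad jh_k-k^{-3}\ge a .
$$

Let $f_\ell$ be given by Lemma 5 for the $i$th ring. On the unit circle, Cauchy's formula gives
$$
f=f_\ell+\frac1{2\pi i}\oint_\Sigma(f-f_\ell)(w)\,k_w\,dw .
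$$
Replace $k_w$ by its approximation from Lemma 4, and set
$$
\tilde f=f_\ell+\frac1{2\pi i}\oint_\Sigma(f-f_\ell)(w)\,R_{c(w)}\,dw .
$$
Then $\tilde f$ is a linear combination of $\{k_p\}_{p\in\mathcal P_n}$, and $\|f-\tilde f\|_{\mathcal H_\infty}=O(e^{-an})$. Its residues have $\|\cdot\|_1$ norm $O(1+2^{-\ell}e^{n/k^3})$. This is bounded because $\ell\log2\ge n/k^3-1$ for $k\ge3$.

Assembling these functions over all poles and entries of $S$ gives $\tilde S_n$ satisfying the bounds in (4) for large $n$. Since $\mathcal P_n$ is symmetric and $S$ is real,
$$
S_n(z)=\tfrac12\big(\tilde S_n(z)+\overline{\tilde S_n(\bar z)}\big)
$$
has real coefficients, has poles in $\mathcal P_n$, and satisfies the same bounds. For the finitely many remaining $n$, take $S_n=0$ and increase $C$. ∎

*Proof of Corollary 1.* (a) Let $K\subset\mathbb D$ be compact, let $u$ be admissible in (F3), and write $z=e^{-x+i\phi}$. If $e^{-1/T+i\phi}\in K$, then $u$ rises from zero to at least one as $x$ runs from $0$ to $1/T$. The Cauchy–Schwarz inequality gives $\int_0^\infty u_x^2\,dx\ge T$. This integral is therefore at least the Lebesgue measure of $\{T>0:e^{-1/T+i\phi}\in K\}$.

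Integrating over $\phi$ and using conformal invariance of the Dirichlet integral gives
$$
\operatorname{cap}(K)\ge\frac1{2\pi}\iint_KdT\,d\phi .
$$
By inner regularity this extends to Borel sets. Apply it to $\{\gamma>t\}$, integrate over $t$, and use Theorem 2.

(b) The set $\{f>t\}$ is an interval $[0,T_t)$. So $\{\gamma>t\}$ is an open disk, possibly empty, with capacity $T_t$ by (F1). Hence $\gamma$ is lower semicontinuous and $\mathcal I(\gamma)=\int_0^\infty T_t\,dt=\int_0^\infty f\,dT$. Apply Theorem 3.

(c) The superlevel sets are empty for $t\ge\kappa/T_1$. For $0<t<\kappa/T_1$ they are open annuli, with capacity $\min\{T_2,\kappa/t\}$ by (F1) and monotonicity. Hence $\mathcal I(\gamma)=\kappa(1+\log(T_2/T_1))$. Apply Theorems 2 and 3. ∎

### D. Proof of Theorem 4

Both bounds use circles on which the FIR error is $e^{-\beta j^2}$, for $j=1,2,\dots$ and a suitable $\beta$. The lower bound applies Theorem 1 to these circles, and the upper bound places equally spaced poles on them.

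*Proof of the lower bound.* Let $\mathcal P$ be admissible in the definition of $n(N,M)$. We may assume $|\mathcal P|\le N^2$, since otherwise the bound is immediate.

For $q=re^{i\phi}$ with $r\ge1/e$, we have $|q-p|\ge e^{-1}|\sin(\phi-\arg p)|$, with any value of $\arg p$ if $p=0$. The mean of $|\sin\phi|^{-1/2}$ is at most $2$, so the mean of $|q-p|^{-1/2}$ over $\phi$ is at most $2\sqrt e<4$. Since $1+W\le(1+\sum_p|q-p|^{-1/2})^2$, Jensen's inequality gives
$$
\frac1{2\pi}\int_0^{2\pi}\log\big(1+W(re^{i\phi})\big)\,d\phi\le2\log(1+4|\mathcal P|).
$$
Thus the mean of $\log(\sqrt2M(1+W))$ on each such circle is at most
$$
\log(25\sqrt2\,MN^4)\le\beta:=4\log(NM).
$$

Let $m=\lfloor\sqrt{N/\beta}\rfloor$, $L_j=\beta j^2$, and $K_j=\{|q|=e^{-L_j/N}\}$ for $1\le j\le m$. These circles have radius at least $1/e$ and capacity $N/L_j$. By Theorem 1 and (F1),
$$
|\mathcal P|\ge N\sum_{j=1}^m\frac{2j-2}{j^2}\ge N\Big(2\log(m+1)-\frac{\pi^2}3\Big)\ge N\Big(\log\frac N\beta-\frac{\pi^2}3\Big).
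$$
This chain also holds if $m=0$. Since $\log4+\pi^2/3<5$, the lower bound follows. ∎

*Proof of the upper bound.* Now let $\beta=\frac1{13}\log M\ge1$ and $m=\lceil\sqrt{N/\beta}\rceil$. For $j\ge1$, define
$$
\tau_j=\frac{\beta j^2}N,\qquad r_j=e^{-\tau_j},\qquad n_j=\Big\lceil\frac{N(2j+10)}{j^2}\Big\rceil,\qquad\alpha_j=r_j^{n_j}\le e^{-\beta(2j+10)} .
$$
Ring $j$ consists of the solutions of $p^{n_j}=\alpha_j$. It is symmetric, and its Blaschke product is
$$
B_j(z)=\frac{z^{n_j}-\alpha_j}{1-\alpha_jz^{n_j}} .
$$
Let $\mathcal P$ be the union of rings $1,\dots,m$. Since $m\le2\sqrt{N/\beta}$ and $m\le N$,
$$
|\mathcal P|\le2N(1+\log m)+\frac{10\pi^2}6N+m\le N\log\frac N{\log M}+24N .
$$
Fix $q$ with $1/e\le|q|<1$. As $r_{m+2}\le1/e$, one of the following two cases applies.

*Case 1: $|q|\ge r_2$.* Apply Lemma 1 to ring 1, for which $n_1=12N$ and $\alpha_1=e^{-12\beta}$. Let $x=|q|^N$, so that $x\ge e^{-4\beta}\ge2\alpha_1$. Then
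$$
\alpha_1(1-x^{13})\le2\alpha_1(1-x^{11})\le x(1-x^{11}),
$$
and so the relative error satisfies
$$
|B_1(q)|\le\frac{x^{12}+\alpha_1}{1+\alpha_1x^{12}}\le x .
$$
The residues are
$$
c_p=\frac{1-\alpha_1^2}{1-\alpha_1q^{n_1}}\cdot\frac1{n_1}\sum_{k=0}^{n_1-1}(q/p)^k .
$$
The first factor has modulus at most $2$. The discrete Parseval identity gives
$$
\|c\|_2^2\le\frac4{n_1}\sum_{k<n_1}(|q|/r_1)^{2k}\le4\alpha_1^{-2},
$$
so $\|c\|_2\le2e^{12\beta}\le M$.

*Case 2: $r_{j+2}\le|q|\le r_{j+1}$ for some $1\le j\le m$.* Apply Lemma 1 to the union $A$ of rings $1,\dots,j$. Let $\alpha=\alpha_1\cdots\alpha_j\le e^{-\beta(j^2+11j)}$.

We first estimate the products inside the rings. Suppose $l\le i$ and $|z|\le r_{i+1}$. Since $n_l\ge2N/l$ and $\beta\ge1$,
$$
n_l(\tau_{i+1}-\tau_l)\ge4(i+1-l),\qquad\text{so}\qquad y_l:=\frac{|z|^{n_l}}{\alpha_l}\le e^{-4(i+1-l)}. \tag{8}
$$
The ratio $|B_l(z)|/\alpha_l$ lies between $(1-y_l)/(1+y_l)$ and its reciprocal, and $\sum_ly_l<1/50$. Therefore
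$$
\frac12\le\frac{|B_1(z)\cdots B_i(z)|}{\alpha_1\cdots\alpha_i}\le2\qquad\text{for }|z|\le r_{i+1}. \tag{9}
$$
In particular, the relative error is $|B_A(q)|\le2\alpha\le e^{-\beta(j+2)^2}\le|q|^N$.

It remains to bound the residues. Let $p$ lie on ring $i\le j$. Then $|B_i'(p)|\ge n_i\alpha_i$. For $i<l\le j$ we have $n_l(\tau_l-\tau_i)\ge2(2l-1)/l\ge3$, so
$$
|B_l(p)|\ge\tfrac12(e^3-1)\alpha_l\ge2\alpha_l .
$$
Using (9) for the first $i-1$ rings, we obtain $|B_A'(p)|\ge2^{j-i-1}n_i\alpha$, and hence
$$
|c_p|\le\frac{4\cdot2^{i-j}}{n_i|q-p|}.
$$
Apply the Parseval identity to $(p-q)^{-1}=(\alpha_i-q^{n_i})^{-1}\sum_{k<n_i}p^{n_i-1-k}q^k$, and use (8). This gives
$$
\sum_{p\text{ on ring }i}\frac1{|q-p|^2}=\frac{n_i}{r_i^2-|q|^2}\cdot\frac{\alpha_i^2-|q|^{2n_i}}{|\alpha_i-q^{n_i}|^2}\le\frac{2n_i}{r_i^2-|q|^2}.
$$
Also, by (8) and $|q|\ge1/e$,
$$
n_i(r_i^2-|q|^2)\ge2|q|^2n_i(\tau_{i+1}-\tau_i)\ge8e^{-2}>1 .
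$$
Combining the last three displays yields $\|c\|_2^2\le32\sum_{i\le j}4^{i-j}<49$, so $\|c\|_2\le M$. This proves the upper bound.

Finally, suppose the residues are unrestricted. Let $A$ be the $N+1$ solutions of $p^{N+1}=\epsilon$, where $\epsilon=e^{-N}/(2N+1)$. For $x=|q|\in[1/e,1)$ we have $\epsilon(1-x^{2N+1})\le x^N(1-x)$. Hence
$$
|B_A(q)|\le\frac{x^{N+1}+\epsilon}{1+\epsilon x^{N+1}}\le x^N,
$$
and Lemma 1 gives the required accuracy. ∎

## V. Conclusion

When its residues grow subexponentially, the simple pole approximation has a fixed budget of convergence rate, measured by a Choquet integral with respect to Green capacity. Every symmetric lower semicontinuous allocation of this budget is achieved by a space-filling sequence with bounded residues. High rates can therefore be assigned to small regions where the optimal poles are expected, but no selection keeps a fixed fraction of the FIR exponent across all time scales. With residues of polynomial size, matching an FIR of length $N$ on all modes with time constant at least one takes $(1+o(1))N\log N$ poles.

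The selections constructed here are not nested in $n$, and the constants in Theorem 3 are not explicit. Whether nested selections achieve the same profiles is left open, as is the exact second order term of $n(N,M)$ for bounded $M$.
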